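# Sharp Thresholds for the Number of Extrema in the Sideways Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sideways Theorem of Sixta and Rosenthal applies to a real autoregression $X_n=g(\theta_n,X_{n-1})+Z_n$ that contracts in mean by a factor $D$. Its total variation bound has order $MD^n$, where $M$ counts the local extrema of the noise density. We determine how far the factor $M$ can be reduced when the pairs $(\theta_n,Z_n)$ are i.i.d. and the conditional noise density is bounded by $K$ and supported in $[0,L]$. We find explicit thresholds $1=\Lambda_0<\Lambda_1<\cdots$ such that, for $\Lambda_k<KL<\Lambda_{k+1}$, the worst-case distance between two copies started at most $L$ apart has exact order $\min(M,n^k)D^n$. The first threshold is $\Lambda_1=2/(1-D)$. Below it, the bound $CD^n$ holds with no assumption on extrema or continuity. Above it, the best constant in front of $D^n$ grows linearly in $M$. We also give an explicit bound in $\mathbb R^d$ for contractive processes whose noise has only a bounded density and a first moment.

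## 1 Introduction

A common way to bound the convergence of a Markov chain is to show that two copies approach each other in expected distance, and then to convert this into a total variation bound. One-shot coupling, due to Roberts and Rosenthal [7] and developed by Madras and Sezer [5], makes the conversion in a single final step. This requires the transition law to vary regularly with the starting point.

Sixta and Rosenthal [8] give a convenient sufficient condition for processes of the form $X_n=g(\theta_n,X_{n-1})+Z_n$. Suppose that $g$ contracts in mean by a factor $D$. Suppose also that the density of $Z_n$ given $\theta_n$ is continuous, is bounded by $K$, and has at most $M$ local extrema, at most $L$ apart. Their Sideways Theorem states that

$$\|\mathcal L(X_n)-\mathcal L(X_n')\|\le\Big(\frac{K(M+1)}2+\frac{I_{M>1}}L\Big)D^{n-1}E|X_0-X_0'|.\tag{1}$$

The factor $M$ is natural for one step, because an oscillating density is sensitive to small shifts. It is less clear that it should survive many steps, since fresh noise is added at each of them.

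Earlier work does not decide this. The bounds of [5] need a quantitative continuity estimate for the kernel, and those of Rásonyi [6] need a decay rate for the characteristic function of the noise. The total variation results of Eberle and Majka [1] need a lower bound on the one-step coupling probability of nearby points. None of these quantities is controlled by $D$, $K$ and $L$. For instance, when $KL>2$, a comb-shaped density can make the transition laws from two arbitrarily close points mutually singular. Guibourg, Hervé and Ledoux [2] obtain geometric rates for autoregressions with absolutely continuous noise, but their compactness argument applies to one chain at a time.

We find the worst case up to constants, for i.i.d. innovations with noise supported in $[0,L]$, at every value of $KL>1$ outside a discrete set of thresholds. Its order is $\min(M,n^k)D^n$, where $k$ is the number of thresholds $\Lambda_1,\Lambda_2,\dots$ below $KL$. The result consists of an example that limits any improvement of (1), together with an improvement that reaches this limit.

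Section 2 fixes notation. Section 3 gives a version of the One-Shot Coupling Theorem of [8] in which coalescence takes place in stages. Section 4 contains the main result (Theorem 4.1), the example, and an explicit bound for unbounded noise in $\mathbb R^d$. The lemmas are proved in the appendix, Section 5.

## 2 Background and notation

### 2.1 Total variation distance

We write $P$ for a transition kernel and $Ph(x)=\int h(y)P(x,dy)$. Let $\mathcal F_0$ be the set of measurable functions with $\sup h-\inf h\le1$. For $r>0$, let $\mathcal F_r$ consist of those $h\in\mathcal F_0$ with $\operatorname{Lip}(h)\le1/r$. The total variation distance is

$$\|\mu-\nu\|=\sup_{h\in\mathcal F_0}\Big|\int h\,d\mu-\int h\,d\nu\Big|.$$

We use the same notation for densities.

### 2.2 Contractive processes

**Definition 2.1 (Contractive process).** Let $D\in(0,1)$. A *$D$-contractive process* in $\mathbb R^d$ is a chain

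$$X_n=g(\theta_n,X_{n-1})+Z_n,$$

where the pairs $(\theta_n,Z_n)$ are i.i.d. copies of $(\theta,Z)$, independent of $X_0$, the noise $Z$ has a conditional density $f^\theta$ given $\theta$, and

$$E|g(\theta,x)-g(\theta,y)|\le D|x-y|\quad\text{for all }x,y.$$

The process has *independent noise* if $Z$ is independent of $\theta$.

Such a process satisfies $\operatorname{Lip}(Ph)\le D\operatorname{Lip}(h)$. The definition in [8] allows the law of $(\theta_n,Z_n)$ to change with $n$. We consider only the time-homogeneous case.

**Definition 2.2 (Worst-case distance).** For $M\in\{1,2,\dots,\infty\}$, the class $\mathcal C(D,K,L,M)$ consists of the $D$-contractive processes in $\mathbb R$ for which every $f^\theta$

1. is bounded by $K$ and vanishes outside $[0,L]$;
2. is continuous with at most $M$ extrema, if $M<\infty$.

Here "at most $M$ extrema" means that $\mathbb R$ splits into at most $M+1$ intervals on which $f^\theta$ is monotone. Set

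$$\Psi_n(M)=\sup\big\{\|P^n(x,\cdot)-P^n(y,\cdot)\| : P\in\mathcal C(D,K,L,M),\ |x-y|\le L\big\}.$$

For finite $M$, each $f^\theta$ has variation at most $K(M+1)$. Shifting it by $u$ therefore moves it by at most $K(M+1)|u|/2$ in total variation. Using common random numbers for $n-1$ steps and a common $\theta_n$ gives the form of (1) that we need:

$$\Psi_n(M)\le\tfrac12KL(M+1)D^n.\tag{2}$$

### 2.3 Entropy between scales

Let $f$ be a density on $\mathbb R^d$. For an integer $a\ge0$, let $f_a$ be obtained by averaging $f$ over dyadic cubes of side $2^{-a}$. Put $f_\infty=f$ and $2^{-\infty}=0$. For $a\le b\le\infty$, define

$$H(a,b)=\int f_b\log(f_b/f_a).$$

We write $H^\theta$ when $f=f^\theta$. The following facts are standard.

- **(E1)** $H(a,b)\ge0$, and $H(a,c)=H(a,b)+H(b,c)$ for $a\le b\le c$ with $b$ finite. By lower semicontinuity, $H(a,b)\uparrow H(a,\infty)$ as $b\to\infty$.
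- **(E2)** Pinsker's inequality gives $\|f_b-f_a\|\le\sqrt{H(a,b)/2}$.
- **(E3)** Variables with densities $f$ and $f_b$ can be coupled at distance at most $\sqrt d\,2^{-b}$, by placing them in the same cube.
- **(E4)** Since $f_a$ is a mixture of uniform densities on cubes, $\|f_a-f_a(\cdot-u)\|\le\sqrt d\,2^a|u|$.

We divide the scales into stretches that carry little entropy. This is the entropy increment device familiar from regularity lemmas [9] and fractal geometry [4].

**Definition 2.3 (Blocks).** Let $\chi$ be continuous and nondecreasing with $\chi(0)=0$, and let $\delta\ge0$. The *$(\chi,\delta)$-blocks* $[a_l,b_l]$ are built as follows. Put $a_0=0$. Let $b_l$ be the largest $b\le\infty$ with $E\chi(H^\theta(a_l,b))\le\delta$. If $b_l=\infty$, stop and call $l$ the *last index*. Otherwise put $a_{l+1}=b_l+1$ and continue.

The largest such $b$ exists by (E1) and monotone convergence. Every block other than the last satisfies

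$$E\chi\big(H^\theta(a_l,a_{l+1})\big)>\delta.\tag{3}$$

In particular, if $\chi(x)=x$, $\delta>0$ and $EH^\theta(0,\infty)\le\bar H<\infty$, then the last index is at most $\bar H/\delta$.

## 3 Coalescing in stages

The coalescing condition of [8] passes from expected distance to total variation at once. The condition below passes only from one resolution to the next, and it allows an additive error. Related estimates with a small remainder appear in Hairer and Mattingly's work on the asymptotic strong Feller property [3].

**Theorem 3.1 (Staged Coalescing Theorem).** *Let $P$ be a kernel on $\mathbb R^d$. Let $D\in(0,1)$, $C\ge1$, $r_0,\dots,r_k>0$ and $r_{k+1}=0$. Assume the following.*

1. ***Contraction condition:*** *$\operatorname{Lip}(Ph)\le D\operatorname{Lip}(h)$ for every bounded Lipschitz $h$.*
2. ***Staged coalescing condition:*** *for $0\le i\le k$, $h\in\mathcal F_{r_{i+1}}$ and all $x,y$,*
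$$|Ph(x)-Ph(y)|\le D/2+C|x-y|/r_i.$$

*Then for all $n\ge0$,*

$$\|P^n(x,\cdot)-P^n(y,\cdot)\|\le\frac{2C}D\Big(1+\frac{|x-y|}{r_0}\Big)\sum_{l=0}^k\binom nl(2C)^lD^{n-l}.$$

*Proof.* Take $h\in\mathcal F_{r_{i+1}}$, and put $F=Ph$ and $\lambda=C/r_i$. The function

$$G(z)=\inf_{z'}\{F(z')+\lambda|z-z'|\}$$

is $\lambda$-Lipschitz, and condition 2 gives $\inf F\le G\le F\le G+D/2$.

If $i=k$, we use the decomposition $F=(F-G)+G$, in which $F-G\in(D/2)\mathcal F_0$ and $G\in C\mathcal F_{r_k}$.

If $i<k$, then $\operatorname{Lip}(F)\le D/r_{i+1}$. Put $\gamma=D/(D+\lambda r_{i+1})$ and write

$$F=\gamma(F-G)+\big((1-\gamma)F+\gamma G\big).$$

The first term has Lipschitz constant at most $\gamma(D/r_{i+1}+\lambda)=D/r_{i+1}$, so it lies in $D\mathcal F_{r_{i+1}}$. The second has oscillation at most $1$ and Lipschitz constant at most $2\gamma\lambda$, so it lies in $2C\mathcal F_{r_i}$.

Fix $x,y$ and let $v_i(n)=\sup_{h\in\mathcal F_{r_i}}|P^nh(x)-P^nh(y)|$. The decompositions show that

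$$v_{i+1}(n+1)\le Dv_{i+1}(n)+2Cv_i(n)\quad(i<k),\qquad v_{k+1}(n+1)\le\tfrac D2v_{k+1}(n)+Cv_k(n).$$

With $A=1+|x-y|/r_0$, we also have $v_i(0)\le1$ and $v_0(n)\le AD^n$. Put $S_i(n)=\sum_{l\le i}\binom nl(2C)^lD^{n-l}$. Pascal's rule and induction give $v_i(n)\le AS_i(n)$ for $i\le k$. Since $S_k(n+1)\ge DS_k(n)$, a second induction gives $v_{k+1}(n)\le(2C/D)AS_k(n)$. ∎

## 4 Random-functional autoregressive processes

Put $\Lambda_0=1$ and, for $k\ge1$,

$$\Lambda_k=\min_{j\in\mathbb Z,\ kD<j\le k}\Big(\frac{2j}{j-kD}\Big)^j.$$

Thus $\Lambda_1=2/(1-D)$. The sequence is strictly increasing, because each term increases with $k$ and the term $j=k$ equals $\Lambda_1^k$. It tends to infinity because $\Lambda_k\ge2^{kD}$.

**Theorem 4.1 (Threshold Theorem).** *Suppose that $\Lambda_k<KL<\Lambda_{k+1}$ for some $k\ge0$. There are $c,C>0$, depending only on $D$ and $KL$, such that for all $n\ge1$ and $1\le M\le\infty$,*

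$$c\,\min(M,n^k)\,D^n\le\Psi_n(M)\le C\,\min(M,n^k)\,D^n.$$

*For the subclass with independent noise, the same statement holds with each threshold $\Lambda_k$ replaced by $\Lambda_1^k$.*

In particular, $\sup_n\Psi_n(M)/D^n$ is bounded in $M$ when $KL<2/(1-D)$. It has order $M$ when $KL>2/(1-D)$, since the class grows with $K$.

The first threshold has a geometric explanation. A fine-scale difference between two copies is detected by a rapidly oscillating test function. For the difference to shrink by no more than the factor $D$, both copies must land on the same rising stretch of that function. The rising stretches fill at most half of the line, and a fraction $D$ of each is taken up by the displacement between the copies. The noise must therefore fit into a fraction $(1-D)/2$ of $[0,L]$. Each factor of $n$ in the theorem comes from one more scale at which this happens.

We deduce Theorem 4.1 from two one-sided results.

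**Theorem 4.2 (Upper bound).** *Let $k\ge0$ and $KL<\Lambda_{k+1}$. There is a constant $C=C(D,KL,k)$ such that any two copies of a process in $\mathcal C(D,K,L,\infty)$ satisfy*

$$\|\mathcal L(X_n)-\mathcal L(X_n')\|\le Cn^kD^n\big(1+E|X_0-X_0'|/L\big),\qquad n\ge1.$$

*For independent noise, it suffices that $KL<\Lambda_1^{k+1}$.*

**Theorem 4.3 (Lower bound).** *Let $k\ge1$ and $KL>\Lambda_k$. There are $c>0$ and $M_0<\infty$, depending only on $D$, $KL$ and $k$, with the following property. For every $n\ge1$ and $M_0\le M\le\infty$, some process in $\mathcal C(D,K,L,M)$ has starting points with $|x-y|=L$ and*

$$\|P^n(x,\cdot)-P^n(y,\cdot)\|\ge c\min(M,n^k)D^n.$$

*This process has a stationary distribution $\pi$, and the same lower bound holds for $\|\mathcal L(X_n)-\pi\|$ from some initial law within Wasserstein distance $L$ of $\pi$. If $KL>\Lambda_1^k$, the noise can be taken independent.*

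*Proof of Theorem 4.1.* The upper bound is the smaller of (2) and the bound in Theorem 4.2. Theorem 4.3 gives the lower bound when $k\ge1$ and $M\ge M_0$.

In the remaining cases $\min(M,n^k)$ is bounded. Rescale to $L=1$ and take $X_n=DX_{n-1}+Z_n$. Since $K>1$, we can give $Z_n$ a continuous unimodal density that is supported in $[0,1]$ and bounded by $K$. The copies started at $0$ and $1$ stay in $[0,1/(1-D)]$, and their means differ by $D^n$. Hence $\Psi_n(M)\ge(1-D)D^n$. ∎

**Numerical Example 4.1.** For $D=1/2$, the thresholds begin $4,16,64,216$. With no restriction on extrema, the worst case is as follows.

| $KL$ | $(1,4)$ | $(4,16)$ | $(16,64)$ | $(64,216)$ | $(216,256)$ |
|---|---|---|---|---|---|
| General noise | $2^{-n}$ | $n2^{-n}$ | $n^22^{-n}$ | $n^32^{-n}$ | $n^42^{-n}$ |
| Independent noise | $2^{-n}$ | $n2^{-n}$ | $n^22^{-n}$ | $n^32^{-n}$ | $n^32^{-n}$ |

At $KL=\Lambda_k$ with $k\ge1$, Theorems 4.2 and 4.3 only place the exponent between $k-1$ and $k$. The process in Theorem 4.3 depends on $n$ and uses a random map $g$. We do not determine the worst case for deterministic $g$ above the first threshold.

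### 4.1 The upper bound

Define $\phi(x)=\max(0,1-2e^{-x})$. The main step is the following lemma, which is where the thresholds arise.

**Lemma 4.4 (Coalescing below the threshold).** *Consider a $D$-contractive process in $\mathbb R$ with*

$$EH^\theta(0,\infty)\le\bar H<\infty\qquad\text{and}\qquad E\phi\big(H^\theta(0,\infty)\big)\le D_0<D.$$

*There are $m\ge1$ and $C_0\ge1$, depending only on $D$, $D_0$ and $\bar H$, such that for all $x,y$,*

$$\|P^m(x,\cdot)-P^m(y,\cdot)\|\le D^m/4+C_0|x-y|.$$

The proof is given in Section 5.2.

*Proof of Theorem 4.2.* Rescale to $L=1$. Then $f_0^\theta$ is uniform on $[0,1]$, so $H^\theta(0,\infty)\le\log K$.

**Counting blocks.** Put

$$D_0=\frac1{k+1}\max_{1\le j\le k+1}j\,\phi\Big(\frac{\log K}j\Big).$$

The inequality $j\phi(j^{-1}\log K)<(k+1)D$ is automatic when $j\le(k+1)D$. For larger $j$ it is equivalent to $K<\big(2j/(j-(k+1)D)\big)^j$. Hence $D_0<D$.

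Suppose that $x_0,\dots,x_k\ge0$ have sum at most $\log K$. Jensen's inequality for $1-2e^{-x}$, applied to the terms with $\phi(x_l)>0$, gives $\sum_l\phi(x_l)\le(k+1)D_0$. By (E1) and (3), the $(\phi,D_0)$-blocks therefore have last index $I\le k$.

For independent noise with $K<\Lambda_1^{k+1}$, take $D_0=\phi\big((k+1)^{-1}\log K\big)<D$ instead. The entropies are now nonrandom, so (3) forces $H(a_l,a_{l+1})>(k+1)^{-1}\log K$. Again $I\le k$.

**One stage for each block.** Let $P_l$ be the kernel obtained by replacing $f^\theta$ with $f^\theta_{b_l}$. After space is magnified by $2^{a_l}$, the entropy of this noise between scales $0$ and $\infty$ equals $H^\theta(a_l,b_l)$. Lemma 4.4, with $\bar H=\log K$, gives

$$\|P_l^m(x,\cdot)-P_l^m(y,\cdot)\|\le D^m/4+C_02^{a_l}|x-y|,$$

where $m$ and $C_0$ depend neither on $l$ nor on the process.

By (E3) and contraction, chains with kernels $P$ and $P_l$ and a common starting point can be kept within expected distance $2^{-b_l}/(1-D)$. Set

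$$B=\frac8{(1-D)D^m},\qquad r_l=2B\,2^{-a_l}\quad(l\le I),\qquad r_{I+1}=0.$$

Then $r_{l+1}=B2^{-b_l}$, so every $h\in\mathcal F_{r_{l+1}}$ satisfies $|P^mh-P_l^mh|\le D^m/8$. For $l=I$ this holds because $P_I=P$. It follows that

$$|P^mh(x)-P^mh(y)|\le D^m/2+2BC_0|x-y|/r_l.$$

Theorem 3.1 now applies to $P^m$, with contraction factor $D^m$. It gives the claim for fixed starting points at multiples of $m$. Total variation distance is nonincreasing in $n$, which covers the other times. Averaging over $(X_0,X_0')$ completes the proof. ∎

### 4.2 A process that attains the bound

In the following example, the difference between two copies is stored in the phase of a sawtooth function. At $k$ random times it can be passed to a sawtooth with a shorter period. Each such move uses very little of the permitted Lipschitz constant, and there are about $n^k$ choices of times.

**Example 4.1 (Sawtooth process).** Take $L=1$ and $K>\Lambda_k$, and fix $n\ge1$. Let $j$ attain the minimum defining $\Lambda_k$. If $K>\Lambda_1^k$, take $j=k$ instead. Choose a rational number $w$ with

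$$K^{-1/j}<w<\tfrac12(1-kD/j),$$

and put

$$s=1-2w,\qquad\gamma=\frac{kD}{js}\in(0,1),\qquad\beta=\min\Big(\gamma,\frac{1-\gamma}2\Big).$$

Let $N$ be a positive multiple of the denominator $N_0$ of $w$, and let $n'=\max(n,N)$. Define frequencies $\nu_0=w$ and $\nu_i=N^i$ for $1\le i\le k$.

**The noise.** Let $\theta=(S,U)$, where $S$ is a uniformly chosen $j$-element subset of $\{1,\dots,k\}$ and $U$ is an independent uniform variable on $[0,1]$. Given $\theta$, let $Z$ be uniform on

$$\{z\in[0,1):\operatorname{frac}(\nu_iz)<w\text{ for all }i\in S\}.$$

The conditions restrict different base-$N$ digits of $z$. The set therefore has measure $w^j$ and is a union of at most $N^k$ intervals. The density is at most $w^{-j}<K$, and $\operatorname{frac}(\nu_0Z)<w$ always holds. When $j=k$, the noise is independent.

**The cells.** Put $R=2(k+1+1/w)/D$. For $0\le t\le n$ and $0\le i\le k$, let

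$$c_{t,i}=(i+1)R^{n+1-t},\qquad J_{t,i}=c_{t,i}+[0,1/w].$$

There is one further cell, $J_*=[0,1/w]$. A point $x\in J_{t,i}$ has *phase*

$$Y(x)=\operatorname{dist}\big(\nu_i(x-c_{t,i}),\mathbb Z\big)\in[0,1/2].$$

**The map.** Define the *stay* and *advance* events

$$E_i=\{i\in S,\ U<\gamma(1-1/n')\}\quad(1\le i\le k),\qquad E_0=E_1,$$

$$A_i=\{i+1\in S,\ U>1-\beta N/n'\}\quad(0\le i<k),\qquad A_k=\emptyset.$$

The *restart* event is $\{\gamma\le U\le(1+\gamma)/2\}$. For each $i$, the three events are disjoint.

On the restart event, let $g(\theta,\cdot)\equiv c_{0,0}$. Off this event, for $x\in J_{t,i}$ with $t<n$, let

$$g(\theta,x)=\begin{cases}c_{t+1,i}+sY(x)/\nu_i&\text{on }E_i,\\ c_{t+1,i+1}+sY(x)/\nu_{i+1}&\text{on }A_i,\\ 0&\text{otherwise},\end{cases}$$

and let $g(\theta,x)=0$ on $J_*$ and on the cells $J_{n,i}$. Extend $g(\theta,\cdot)$ linearly between neighbouring cells, and by constants beyond the outermost cells.

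The example has the following two properties, both proved in Section 5.3.

**Lemma 4.5 (Contraction condition).** *The sawtooth process is $D$-contractive.*

**Lemma 4.6 (Separation).** *For $x=c_{0,0}$ and $y=x+1$,*

$$\|P^n(x,\cdot)-P^n(y,\cdot)\|\ge\frac w2\Big(\frac\beta k\Big)^k\min(n,N)^kD^n.$$

*Proof of Theorem 4.3.* Rescale to $L=1$ and put $M_0=2N_0^k$. If $M<\infty$, let $N$ be the largest multiple of $N_0$ with $2N^k\le M$, so that $N^k\ge M/2^{k+1}$. If $M=\infty$, take $N\ge n$.

In each noise density, replace the indicator of each maximal interval by a steep trapezoid supported in that interval, and renormalize. The new densities are continuous and have at most $2N^k$ extrema. They can be kept below $K$ and within any $\varepsilon>0$ of the old ones in total variation. This changes each $P^n(x,\cdot)$ by at most $n\varepsilon$ and does not affect contraction. For small $\varepsilon$, Lemmas 4.5 and 4.6 give the first claim.

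After one step the process lies in a fixed compact interval, and its kernel is a Wasserstein contraction. It therefore has a unique stationary distribution $\pi$. The restart event gives $\pi\ge p\tau$, where $p=(1-\gamma)/2$ and $\tau=\mathcal L(c_{0,0}+Z)$ is supported in $[x,y]$. The probability measures

$$\mu=\pi+p(\delta_x-\tau),\qquad\mu'=\pi+p(\delta_y-\tau)$$

are within Wasserstein distance $1$ of $\pi$, and

$$\|\mu P^n-\mu'P^n\|=p\,\|P^n(x,\cdot)-P^n(y,\cdot)\|.$$

One of $\mu P^n$ and $\mu'P^n$ is at least half this far from $\pi$. ∎

### 4.3 Unbounded noise in $\mathbb R^d$

The constant produced by the proof of Theorem 4.2 is very large. If we give up the optimal exponent, Theorem 3.1 yields a closed formula, which also covers unbounded noise in any dimension.

**Theorem 4.7.** *Consider a $D$-contractive process in $\mathbb R^d$. Suppose that $f^\theta\le K$ for all $\theta$, and that each coordinate of $Z$ has mean absolute value at most $L$. Put $k=\lfloor32D^{-2}\log(K(8L)^d)\rfloor$. Then*

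$$\|\mathcal L(X_n)-\mathcal L(X_n')\|\le\frac{32d}D\Big(1+\frac{E|X_0-X_0'|}L\Big)\sum_{l=0}^k\binom nl(32d)^lD^{n-l}.$$

*Proof.* Rescale to $L=1$. The unit cube containing $Z$ is almost surely determined by the signs of the coordinates and the integer parts of their absolute values. A nonnegative integer variable with mean at most $1$ has entropy at most $\log4$. The cube therefore has entropy at most $d\log8$, and so $EH^\theta(0,\infty)\le\log(8^dK)$.

Use the blocks with $\chi(x)=x$ and $\delta=D^2/32$. Their last index $I$ is at most $k$. Put $r_l=(16\sqrt d/D)2^{-a_l}$ and $r_{I+1}=0$, and let $h\in\mathcal F_{r_{l+1}}$.

Replacing $f^\theta$ by $f^\theta_{b_l}$ changes $Ph$ by at most $D/8$, by (E3). Replacing that density by $f^\theta_{a_l}$ costs at most another $D/8$, by (E2). Now (E4) gives

$$|Ph(x)-Ph(y)|\le D/2+\sqrt d\,2^{a_l}D|x-y|=D/2+16d\,|x-y|/r_l.$$

Apply Theorem 3.1 with $C=16d$, noting that $r_0\ge1$, and average over the starting points. ∎

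For any $\rho\in(D,1)$, the sum in Theorem 4.7 is at most $(32d/(\rho-D))^k\rho^n$. For fixed $d$, $D$ and $\rho$, this is a geometric bound whose constant is polynomial in $KL^d$, however rough the density is.

## 5 Appendix

### 5.1 Lemmas on shifts of a density

Both lemmas concern a single density $f$ on $\mathbb R$. The first is used at scales where $f$ carries little entropy.

**Lemma 5.1.** *Let $u\ge0$ and $0\le a\le b\le\infty$, with $a$ finite. There are variables $Z,Z'$, each with density $f$, such that $T=Z+u-Z'$ satisfies*

$$T\ge0,\qquad ET=u,\qquad\Pr(T>4\cdot2^{-b})\le\sqrt{2H(a,b)}+2^au.$$

*Proof.* Write $r=2^{-b}$. If $u\le2r$, take $Z=Z'$. Otherwise put $v=u-2r$.

The law with density $f_b(\cdot-v)$ stochastically dominates the law with density $f_b$, and this remains true after their common part is removed. Couple the common parts identically and the remainders by quantiles. This gives $\bar Z,\bar Z'$ with density $f_b$ such that $\bar Z+v\ge\bar Z'$. By (E2) and (E4),

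$$\Pr(\bar Z+v\ne\bar Z')\le\|f_b-f_b(\cdot-v)\|\le\sqrt{2H(a,b)}+2^au.$$

By (E3), choose $Z,Z'$ with density $f$ within distance $r$ of $\bar Z,\bar Z'$. Then $T\ge0$, and $T\le4r$ whenever $\bar Z+v=\bar Z'$. Finally, since $Z+u\ge Z'$,

$$ET=\int\big(\Pr(Z'\le z)-\Pr(Z+u\le z)\big)\,dz=u.\qquad∎$$

The second lemma makes the geometric explanation after Theorem 4.1 precise. For $0<\varepsilon\le1/10$, put

$$B=26\varepsilon^{-4},\qquad\eta(\varepsilon)=6\varepsilon+2\max_{0\le x\le1}\big(e^{\mathsf h(\varepsilon)}x^{1-\varepsilon}-x\big),$$

where $\mathsf h(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$. Note that $\eta(\varepsilon)\ge6\varepsilon$ and that $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

**Lemma 5.2.** *Let $0<t\le\varepsilon/2$, $\alpha>0$ and $\ell\ge B\alpha/t$. Let $h$ be bounded and measurable, and suppose that whenever $|z-z'|=v$,*

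- *(a) $|h(z)-h(z')|\le\ell v+\alpha$;*
- *(b) $|h(z)-h(z')|\le\ell v-B\alpha$ if $v\ge(1+\varepsilon)t$;*
- *(c) $|h(z)-h(z')|\le\varepsilon\ell$ if $v\le2$.*

*Let $Z$ have density $f$. If $u\ge\varepsilon t$ and $E[h(Z+u)-h(Z)]\ge\ell u$, then*

$$\min(1,u/t)\le\phi(H(0,\infty))+\eta(\varepsilon).$$

*Proof.* Put $\xi=\min(1,u/t)$ and

$$G=\{z:h(z+u)-h(z)\ge\ell u-\alpha/\varepsilon\}.$$

The variable $\ell u+\alpha-h(Z+u)+h(Z)$ is nonnegative and has mean at most $\alpha$. By Markov's inequality, $\Pr(Z\in G)\ge1-\varepsilon$. In particular $G$ is nonempty, so (b) gives $u<(1+\varepsilon)t\le\varepsilon$.

Let $G'$ be a nonempty compact subset of $G$ lying in a unit interval. The set $W=G'+[0,u]$ lies in an interval of length $1+\varepsilon$. It is a union of finitely many disjoint compact intervals, each of length at least $u$. Let $q$ be their number and $V$ their total length.

**The function rises steadily on $W$.** If $z\in G$ and $[c,d]\subset[z,z+u]$, apply (a) on $[z,c]$ and on $[d,z+u]$. This gives

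$$h(d)-h(c)\ge\ell(d-c)-\alpha/\varepsilon-2\alpha\ge\ell(d-c)-2\alpha/\varepsilon.$$

An interval $[c,d]\subset W$ of length at most $u$ is covered by two of the intervals $[z,z+u]$ with $z\in G'$: the rightmost one containing $c$ and the leftmost one containing $d$. An interval in $W$ of length at most $2t$ therefore splits into at most $2\lceil2/\varepsilon\rceil\le6/\varepsilon$ pieces to which the last display applies. Hence

$$h(d)-h(c)\ge\ell(d-c)-12\alpha/\varepsilon^2\qquad\text{if }[c,d]\subset W,\ d-c\le2t.\tag{4}$$

**The components are short.** Since $B>12/\varepsilon^2$, (4) and (b) show that $W$ contains no interval of length $(1+\varepsilon)t$. Consequently

$$\frac V{(1+\varepsilon)t}\le q\le\frac Vu\le\frac2{\varepsilon t}.$$

**The components fill at most about half of the interval.** Add the increments of $h$ from the left end of $W$ to its right end. Use (4) on the components, (a) on the gaps, and (c) for the total. The result is

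$$\varepsilon\ell\ge\ell V-\ell(1+\varepsilon-V)-13q\alpha/\varepsilon^2.$$

Here $13q\alpha/\varepsilon^2\le26\alpha/(\varepsilon^3t)\le\varepsilon\ell$. It follows that $V\le(1+3\varepsilon)/2$.

**The entropy is large.** The set $G'$ avoids the final stretch of length $u$ in each component of $W$. Its measure is therefore at most

$$V-qu\le V\Big(1-\frac\xi{1+\varepsilon}\Big)\le\frac{1+3\varepsilon}2(1-\xi+\varepsilon)\le\zeta,\qquad\text{where }\zeta=\frac{1-\xi}2+3\varepsilon<1.$$

By inner regularity, $G$ has measure at most $\zeta$ in every unit interval. Thus $\int_Gf_0\le\zeta$, while $\int_Gf\ge1-\varepsilon$. Relative entropy does not increase when it is restricted to the partition $\{G,G^c\}$, so

$$H(0,\infty)\ge(1-\varepsilon)\log(1/\zeta)-\mathsf h(\varepsilon).$$

Equivalently, $e^{-H(0,\infty)}\le e^{\mathsf h(\varepsilon)}\zeta^{1-\varepsilon}$. We conclude that

$$\xi=1-2\zeta+6\varepsilon\le1-2e^{-H(0,\infty)}+\eta(\varepsilon).\qquad∎$$

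### 5.2 Proof of Lemma 4.4

We construct a bounded concave modulus $\omega$, with a jump at zero, which $P$ contracts by a factor smaller than $D$ up to a linear term. Distances of this form are used in [1]. Ours bends near the scales at which the noise carries entropy.

**Constants.** Choose $\varepsilon\le1/10$ so that

$$c:=D-D_0-\eta(\varepsilon)-2\varepsilon>0.$$

With $B=26\varepsilon^{-4}$, choose $p\ge1$ so large that

$$(1-\varepsilon)^p\le\varepsilon,\qquad\tfrac\varepsilon3\big((1+\varepsilon/2)^p-1\big)\ge B+1.\tag{5}$$

These inequalities imply $2^{-p}\le\varepsilon$ and $(2^p-1)/2\ge B$.

**The modulus.** Take the blocks with $\chi(x)=x$ and $\delta=\varepsilon^2/2$. Their last index $I$ is at most $2\bar H/\varepsilon^2$. Put $\sigma_l=2^{-a_l}$ and $\sigma_{I+1}=0$, so that $2^{-b_l}=2\sigma_{l+1}$. Define

$$\mathcal N=\bigcup_{l=0}^I\Big[\frac{\varepsilon\sigma_l}2,\frac{32\sigma_l}\varepsilon\Big],\qquad\alpha(t)=\exp\Big(p\int_{\mathcal N\cap(0,t]}\frac{ds}s\Big).$$

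Let $\omega(0)=0$ and

$$\omega(t)=1+\int_0^\infty\min(1,t/s)\,d\alpha(s),\qquad t>0.$$

For $t>0$, both $\alpha(t)$ and $\omega(t)$ lie in $[1,A]$, where

$$A=(64/\varepsilon^2)^{p(1+2\bar H/\varepsilon^2)}.$$

The number $A$ depends only on $D$, $D_0$ and $\bar H$. Put $\rho=D-c/A\in(0,D)$.

For $\lambda\ge0$, call a bounded measurable function $h$ *$\lambda$-regular* if

$$|h(x)-h(y)|\le\omega(|x-y|)+\lambda|x-y|\quad\text{for all }x,y.$$

**Claim.** If $h$ is $\lambda$-regular, then $Ph/\rho$ is $\lambda'$-regular, where

$$t_0=\frac\varepsilon{A+2\lambda},\qquad\lambda'=\frac{\lambda+A/t_0}\rho.$$

The claim implies the lemma. Every $h\in\mathcal F_0$ is $0$-regular, so iteration gives

$$|P^mh(x)-P^mh(y)|\le\rho^mA+\rho^m\lambda_m|x-y|,$$

with $\lambda_m$ depending only on $m$, $D$, $D_0$ and $\bar H$. We then choose $m$ with $\rho^mA\le D^m/4$.

**Reduction of the claim.** Fix $x\ne y$. Put $t=|x-y|$ and $u=u(\theta)=|g(\theta,x)-g(\theta,y)|$, so that $Eu\le Dt$. If $t>t_0$, then

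$$|Ph(x)-Ph(y)|\le A+\lambda Eu\le\rho\lambda't,$$

as required. Assume from now on that $t\le t_0$, and define

$$\ell=\lambda+\int_t^\infty\frac{d\alpha(s)}s,\qquad\psi(v)=\omega(v)+\lambda v-\ell v.$$

An increment of $h$ over a distance $v$ has absolute value at most $\ell v+\psi(v)$. We have $\psi(0)=0$ and, for $v>0$,

$$\psi(v)=1+\int_0^t\min(1,v/s)\,d\alpha(s)-\int_t^\infty(v/s-1)_+\,d\alpha(s).\tag{6}$$

In particular, $\psi\le\alpha(t)=\psi(t)$. Define the excess

$$e(\theta)=\Big|\int\big[h(g(\theta,x)+z)-h(g(\theta,y)+z)\big]f^\theta(z)\,dz\Big|-\ell u.$$

It is enough to prove that

$$Ee(\theta)\le(D-c)\,\alpha(t).\tag{7}$$

Indeed, (7) and the inequality $\alpha(t)\ge1\ge\omega(t)/A$ give

$$|Ph(x)-Ph(y)|\le D\ell t+(D-c)\alpha(t)=D(\omega(t)+\lambda t)-c\alpha(t)\le\rho\,\omega(t)+\lambda t.$$

**Case 1: $t$ lies in none of the intervals $[\varepsilon\sigma_l,16\sigma_l/\varepsilon]$.** Since $t\le1=\sigma_0$, there is an $l\le I$ with

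$$16\sigma_{l+1}/\varepsilon<t<\varepsilon\sigma_l.$$

We first check that $\psi(v)\le2\varepsilon\alpha(t)$ for $0\le v\le8\sigma_{l+1}$. This is immediate when $l=I$. When $l<I$, the interval $[8\sigma_{l+1}/\varepsilon,16\sigma_{l+1}/\varepsilon]$ lies in $\mathcal N\cap(0,t]$, so (6) gives

$$\psi(v)\le\alpha(8\sigma_{l+1}/\varepsilon)+\varepsilon\alpha(t)\le(2^{-p}+\varepsilon)\alpha(t)\le2\varepsilon\alpha(t).$$

For each $\theta$, apply Lemma 5.1 to $f^\theta$ with $a=a_l$ and $b=b_l$. Because $T\ge0$ has mean exactly $u$, the linear terms cancel, and

$$e(\theta)\le E[\psi(T)\mid\theta]\le\alpha(t)\Big(2\varepsilon+\sqrt{2H^\theta(a_l,b_l)}+u/\sigma_l\Big).$$

Each of the last two terms in the bracket has expectation at most $\varepsilon$. Hence $Ee(\theta)\le4\varepsilon\alpha(t)$, which implies (7).

**Case 2: $t$ lies in one of these intervals.** Then $[t/2,2t]\subset\mathcal N$, so $\alpha(s)=\alpha(t)(s/t)^p$ on $[t/2,2t]$. This has three consequences.

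First, splitting the first integral in (6) at $(1-\varepsilon)t$ and using (5) gives

$$\psi(v)\le\alpha(t)\Big((1-\varepsilon)^p+\min\Big(1,\frac v{(1-\varepsilon)t}\Big)\Big)\le\alpha(t)\big(\min(1,v/t)+2\varepsilon\big).\tag{8}$$

Second, let $v\ge(1+\varepsilon)t$. For $s\in[t,(1+\varepsilon/2)t]$ we have $v/s-1\ge\varepsilon/3$. By (5) and (6),

$$\psi(v)\le\alpha(t)-\tfrac\varepsilon3\big((1+\varepsilon/2)^p-1\big)\alpha(t)\le-B\alpha(t).$$

Third,

$$\ell\ge\frac{\alpha(2t)-\alpha(t)}{2t}\ge\frac{B\alpha(t)}t\ge\frac1{t_0}.$$

In particular, increments of $h$ over distances at most $2$ are bounded by $A+2\lambda=\varepsilon/t_0\le\varepsilon\ell$.

We also have $t\le t_0\le\varepsilon/2$. Thus every translate of $h$ or $-h$ satisfies (a), (b) and (c) of Lemma 5.2, with $\alpha=\alpha(t)$.

By the definition of the excess, $e(\theta)\le\psi(u)$. If $e(\theta)>0$ and $u\ge\varepsilon t$, then Lemma 5.2 applies to $f^\theta$ and one of these translates. Together with (8), it gives

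$$e(\theta)\le\alpha(t)\big(\phi(H^\theta(0,\infty))+\eta(\varepsilon)+2\varepsilon\big).$$

The same inequality is trivial if $e(\theta)\le0$, and it follows from (8) alone if $u<\varepsilon t$. Taking expectations proves (7). ∎

### 5.3 Lemmas for the sawtooth process

Put $q=D/s=\gamma j/k$. Each stay event has probability $q(1-1/n')$. Each advance event $A_i$ with $i<k$ has probability $(\beta/\gamma)qN/n'$, which lies between $\beta qN/n'$ and $qN/n'$.

*Proof of Lemma 4.5.* By the choice of $R$, the cells are disjoint, and the gap immediately to the left of $J_{t,i}$ has length at least $R^{n+1-t}/2$. Off the restart event, the values of $g$ at the two ends of this gap lie in $[0,(k+1+1/w)R^{n-t}]$. The slope across the gap therefore has absolute value at most $2(k+1+1/w)/R=D$. On the restart event the slope is zero.

Inside $J_{t,i}$ with $t<n$, the slope has absolute value $s$ on $E_i$. On $A_i$ it has absolute value $s\nu_i/\nu_{i+1}\le s/N$, and otherwise it is zero. Its expected absolute value is at most

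$$sq\Big(1-\frac1{n'}\Big)+\frac sN\cdot\frac{qN}{n'}=D.$$

Everywhere else the slope is zero. Each $g(\theta,\cdot)$ is continuous and piecewise linear, so integrating from $x$ to $y$ proves the lemma. ∎

*Proof of Lemma 4.6.* Suppose that the process is in $J_{t,i}$ with phase $Y$, and that a stay or an advance occurs. Let $i'$ be $i$ or $i+1$ accordingly. The next position is

$$c_{t+1,i'}+sY/\nu_{i'}+Z.$$

It lies in $J_{t+1,i'}$, because $sY/\nu_{i'}+Z\le1/(2w)+1\le1/w$.

Either $i'=0$ or $i'\in S$, so $\operatorname{frac}(\nu_{i'}Z)<w$. It follows that

$$0\le sY+\operatorname{frac}(\nu_{i'}Z)\le s/2+w=1/2.$$

The new phase is therefore exactly $sY+\operatorname{frac}(\nu_{i'}Z)$.

Run the copies from $x$ and $y$ with the same $(\theta_t,Z_t)$. They start in $J_{0,0}$ with phases $0$ and $w$. A stay or an advance keeps them in a common cell and multiplies their phase difference by $s$. Any other move makes them equal from then on.

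Let $h=2Y$ on $\bigcup_iJ_{n,i}$ and $h=0$ elsewhere, so that $h\in\mathcal F_0$. Summing over the number $l$ of advances gives

$$\begin{aligned}P^nh(y)-P^nh(x)&=2ws^n\Pr(\text{all }n\text{ moves are stays or advances})\\&\ge2wD^n\Big(1-\frac1{n'}\Big)^n\sum_{l=0}^k\binom nl\Big(\frac{\beta N}{n'}\Big)^l.\end{aligned}$$

Since $n'\ge\max(n,2)$, we have $(1-1/n')^n\ge1/4$. If $n\ge k$, keep the term $l=k$, and use $\binom nk\ge(n/k)^k$ and $nN/n'=\min(n,N)$. If $n<k$, keep the term $l=0$, which is at least $(\beta/k)^k\min(n,N)^k$. Both cases give the stated bound. ∎
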